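# The optimal order of discretization with auxiliary variables for smooth semi-infinite optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Replacing an $n$-dimensional index set by $N$ fixed points leaves a worst-case constraint violation of order $N^{-2/n}$, however smooth the data are. We determine how much is gained if the sampled constraint values may be coupled by a linear system with auxiliary variables. Consider constraints on an $n$-dimensional box which are bounded in $C^r$, where $r\ge4$ is an integer. We prove that the smallest non-adaptive system which keeps all feasible points and guarantees a violation of at most $\alpha$ has size $\alpha^{-\gamma+o(1)}$, where
$$\gamma=\max\Big\{\frac nr,\ \frac{n-1}4,\ \frac{n-3}2\Big\}.$$
The construction needs neither convexity nor non-degeneracy in the lower level. It applies to general semi-infinite problems whose constraints are uniformly $C^r$ after transformation to a box. For polynomial constraints of any fixed degree at least two, on a compact semialgebraic set with non-empty interior, the optimal exponent depends only on $n$. All results are asymptotic for $\alpha\to0$.

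**Keywords** Semi-infinite optimization · Discretization · Coordinate transformation · Extended formulation · Rate of convergence

**Mathematics Subject Classification** 90C34 · 90C05 · 41A29

## 1 Introduction

This paper is concerned with finite relaxations of the *general semi-infinite optimization problem*
$$\mathrm{GSIP}:\quad \min_{\mathbf x\in M}f(\mathbf x),\qquad M:=\{\mathbf x\in X\mid g_i(\mathbf x,\mathbf y)\le0\ \text{ for all }\mathbf y\in Y(\mathbf x),\ i\in I\},$$
where $I$ is finite and the index sets $Y(\mathbf x)$ are compact. Feasibility is decided by the optimal values $\varphi_i(\mathbf x):=\max_{\mathbf y\in Y(\mathbf x)}g_i(\mathbf x,\mathbf y)$ of the lower level problems. We call $\max_i\varphi_i(\mathbf x)$ the *violation* at $\mathbf x$.

Schwientek et al. (2021) write $Y(\mathbf x)$ as the image of a fixed set $Z$ and discretize $Z$. Following Still (2001), they estimate the errors in the optimal value and in the solution by the violation. They end with two questions: whether a consistent treatment of the boundary improves the rate, and whether deleting points can keep the discretized problems small. Behind both lies a more basic question. How small can a finite problem be if it has to guarantee a given violation?

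For fixed discretizations the answer is classical. If $Z$ is an $n$-dimensional box and the constraints are $C^2$, a grid of $N$ points which respects the boundary gives a violation of order $N^{-2/n}$ (see Still 2001). More smoothness does not improve this. Adaptive methods (Blankenship and Falk 1976; Seidel and Küfer 2022) can use far fewer points, but they approximate one solution rather than the feasible set.

We show that smoothness does help once auxiliary variables are admitted, and we determine the best possible exponent for every dimension and every integer smoothness $r\ge4$. For two index variables and $C^8$ constraints, the order $N^{-1}$ improves to $N^{-4+o(1)}$. The main difficulty is that the active indices of a smooth constraint can form an arbitrary closed set. It turns out that, for large $r$, no such degeneracy is more expensive than a quadratic constraint which is active on a hyperplane.

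That auxiliary variables can save inequalities is well known from extended formulations (Yannakakis 1991). Ben-Tal and Nemirovski (2001) approximate a disc with $O(\log(1/\alpha))$ inequalities by exploiting its symmetries, which general constraints do not have. Braun et al. (2015) and Fawzi (2021) prove lower bounds for semidefinite constraints as the dimension grows. Here the dimension is fixed and the tolerance tends to zero.

Our proofs use several ideas from elsewhere.

- Letting distant patches share variables, and subtracting the resulting cross terms, goes back to Shitov (2014) and Kwan et al. (2022).
- Splitting a non-negative function into a square and a function of fewer variables is due to Fefferman and Phong (1978).
- The coloring in Sect. 3.2 uses a positive definite form on digits, as in Behrend (1946). It was inspired by the point–line configurations of Pohoata (2026), which come from number fields and are separated at one scale. We need separation at all scales simultaneously.
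- The lower bound compares incidence counts at two scales, as in Cohen et al. (2025). Its dimension threshold resembles one found by de Gois et al. (2026) for the exact simulation of quantum communication.

Section 2 introduces lifted discretizations and states the main theorem. Section 3 constructs them, and Sect. 4 shows that the rate is optimal. Section 5 treats two classes of examples, and Sect. 6 lists open questions.

## 2 Lifted discretizations

**Transformation:** We use a smooth version of the transformation assumption of Schwientek et al. (2021). Let $Z:=[0,1]^n$, and let $\mathcal B^r$ be the unit ball of $C^r(Z)$.

**Assumption 1** There is a map $\mathbf t$ with $\mathbf t(\mathbf x,Z)=Y(\mathbf x)$ for all $\mathbf x\in X$ such that the functions $\tilde g_i(\mathbf x,\cdot):=g_i(\mathbf x,\mathbf t(\mathbf x,\cdot))$, $\mathbf x\in X$, $i\in I$, form a bounded subset of $C^r(Z)$.

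After scaling the constraints, these functions lie in $\mathcal B^r$. If $Y(\mathbf x)$ is a finite union of such images, each is treated separately.

**Discretization:** We generalize the test "$G(z)\le0$ for all $z\in\dot Z$" as follows.

**Definition 1** A *scheme* consists of a finite set $\dot Z$ of nodes in the index set and a system of linear equations and inequalities in the values $G(z)$, $z\in\dot Z$, and in auxiliary variables. Its *size* is the number of nodes plus the number of inequalities. It *accepts* a function $G$ if the system is solvable for the values of $G$. It has *accuracy $\alpha$* on a class $\mathcal G$ if

(i) every $G\in\mathcal G$ with $G\le0$ on the index set is accepted, and

(ii) every accepted $G\in\mathcal G$ satisfies $G\le\alpha$ on the index set.

We put
$$\gamma_\infty:=\max\Big\{\frac{n-1}4,\frac{n-3}2\Big\},\qquad\gamma:=\max\Big\{\frac nr,\gamma_\infty\Big\}.$$

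**Theorem 1** *Let $n\ge1$ and $r\ge4$ be integers, and let $S(\alpha)$ be the least size of a scheme with accuracy $\alpha$ on $\mathcal B^r$. For every $\eta>0$ there are $c,C>0$ such that, for all sufficiently small $\alpha$,*
$$c\,\alpha^{-\gamma+\eta}\le S(\alpha)\le C\,\alpha^{-\gamma-\eta}.$$
*The upper bound is achieved without equations and with at most $C\alpha^{-\gamma-\eta}$ auxiliary variables.*

Requiring that the scheme accepts every $\tilde g_i(\mathbf x,\cdot)$ gives the following.

**Corollary 1** *Let Assumption 1 hold with $r\ge4$, and let $\eta>0$. Then there is a system of $O(\alpha^{-\gamma-\eta})$ inequalities, linear in auxiliary variables and in finitely many values $\tilde g_i(\mathbf x,z)$, whose solution set projects onto a set $M_\alpha\subseteq X$ with*
$$M\subseteq M_\alpha\subseteq\{\mathbf x\in X\mid\varphi_i(\mathbf x)\le\alpha,\ i\in I\}.$$

The table shows the resulting violation for size $N$, up to factors $N^{o(1)}$.

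| $n$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| grid | $N^{-2}$ | $N^{-1}$ | $N^{-2/3}$ | $N^{-1/2}$ | $N^{-2/5}$ | $N^{-2/n}$ |
| optimal scheme | $N^{-r}$ | $N^{-4}$ | $N^{-2}$ | $N^{-4/3}$ | $N^{-1}$ | $N^{-2/(n-3)}$ |
| valid for $r\ge$ | 4 | 8 | 6 | 6 | 5 | 4 |

**Remark 1** The functions $c(\delta^2-|z-z_0|^2)$ show that an ordinary discretization needs at least $c\,\alpha^{-n/2}$ nodes for every $r$. For $r=1,2$ a grid of $O(\alpha^{-n/r})$ nodes suffices, so the formula for $\gamma$ holds in these cases too. We do not settle $r=3$.

## 3 Convergence results

This section proves the upper bound. We fix $\beta>\gamma$, put $k:=n-1$, and write $z=(p,q)\in\mathbb R^k\times\mathbb R$. Derivatives are measured in the operator norm. The letters $c,C$ denote positive constants which may change from line to line.

### 3.1 Non-negative dictionaries

For $0<\varepsilon\le1$ let $\Lambda:=\varepsilon^{-1/r}$. A $C^\infty$ function is *of type $t$* at level $\varepsilon$ if
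$$|D^jF|\le B_j\Lambda^{\max\{j-t,0\}}\qquad\text{for all }j\ge0.$$
The constants $B_j$ are arbitrary but do not depend on $F$ or $\varepsilon$. Type $t$ implies every smaller type, and differentiation lowers the type by one. By the Leibniz and chain rules, type $t$ is preserved by products. For $t\ge1$ it is also preserved by compositions and by solving $G(p,\psi(p))=0$ with $\partial_qG\ge c$.

A *family* assigns to each $\varepsilon$ the set $\mathcal F_\varepsilon$ of all functions which satisfy given type conditions and given conditions not involving $\varepsilon$. Thus $\mathcal F_\varepsilon$ grows as $\varepsilon$ decreases.

A *dictionary* on a set $Q$ is a finite list of bounded functions $f_i\ge0$ on $Q$. It *represents $F$ within $\sigma$* if $|F-\sum v_if_i|\le\sigma$ on $Q$ for some $v\ge0$. Let $N(\varepsilon,\sigma)$ be the least size of a dictionary which represents $F+\varepsilon$ within $\sigma$ for every $F\in\mathcal F_\varepsilon$. The family is *economical on $Q$* if, for every $\eta>0$,
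$$N(\varepsilon,\sigma)\le C_\eta\,\varepsilon^{-\beta}\sigma^{-\eta}\qquad(0<\varepsilon,\sigma\le1).\tag{1}$$

Dictionaries can be extended by zero and merged. To prove (1) we may therefore cover $Q$ by finitely many pieces and treat finitely many subfamilies on each piece. Sums of economical families are economical. Fixed affine changes of coordinates and fixed positive factors preserve the property.

**Lemma 1** *Let $Q$ be bounded and convex, and let $c_0>0$. One dictionary of size at most $C_\eta\varepsilon^{-n/r}\sigma^{-\eta}$ represents all functions $F\ge c_0$ of type $0$ within $\sigma$. In particular, their family is economical.*

*Proof* Fix $j\ge n/\eta$ and cut $Q$ by a grid of width $\delta=c\Lambda^{-1}\sigma^{1/j}$. On a piece containing a point $z_0$, the function $F$ is within $\sigma$ of its Taylor polynomial
$$F(z_0)+\sum_{0<|\iota|<j}c_\iota m_\iota,\qquad m_\iota:=\big((z-z_0)/\delta\big)^\iota\in[-1,1].$$
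For small $c$ we have $\sum|c_\iota|\le c_0$. The polynomial is then a non-negative combination of $1$ and the functions $1\pm m_\iota$. □

**Lemma 2** *Consider a family of non-negative functions of type $0$ on a bounded convex set. Suppose there are constants $0<\mu<1$, $K_0\ge1$ and $\chi\le\mu^{-\beta}/4$ such that, for all $\eta>0$ and $\varepsilon\le\mu$,*
$$N(\varepsilon,\sigma)\le\chi\,N(\varepsilon/\mu,\sigma/K_0)+C_\eta\varepsilon^{-\beta}\sigma^{-\eta}.\tag{2}$$
*Then the family is economical.*

*Proof* It suffices to consider $\eta$ with $K_0^\eta\le2$. For $\varepsilon>\mu$, Lemma 1 applied to $F+\varepsilon$ gives (1). If (1) holds at level $\varepsilon/\mu$ with a constant $C'\ge2C_\eta$, then (2) gives it at level $\varepsilon$ with the constant $C'/2+C_\eta\le C'$. □

### 3.2 A coloring of tangent planes

Let $1/\lambda$ be an integer. A *flag* is a triple $\omega=(a,b,s)$ with
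$$a\in\lambda\mathbb Z^k\cap[0,1)^k,\qquad b\in\lambda^2\mathbb Z,\qquad s\in\lambda\mathbb Z^k\cap[-1,2]^k.$$
It stands for the point $(a,b)$ together with the hyperplane of slope $s$ through it. Flags of equal color will later share their auxiliary variables.

**Lemma 3** *Let $\theta>\max\{k,2k-4\}$. There are constants $c_1\in(0,1]$, $C$ and $h<4$ such that, for arbitrarily small $\lambda$, the flags have a coloring with at most $\lambda^{-\theta}$ colors and the following properties.*

*(i) If $(a,b,s)$ and $(a',b',s')$ have the same color, then*
$$|s-s'|\le C|a-a'|,\qquad|b'-b-s\cdot(a'-a)|\ge c_1|a-a'|^2.$$

*(ii) For every $a'$ and $t\ge\lambda$, there are at most $C(t/\lambda)^h$ points $a$ with $|a-a'|\le t$ such that some flags over $a$ and $a'$ have the same color.*

*Proof* For $k=0$ one color suffices. Let $k\ge1$ and $k_0:=\min\{k,4\}$. Since $\theta>2k-k_0$, there is an integer $\nu\ge2$ with
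$$2k(\nu+1)+2-k_0\nu<\theta(\nu+1).\tag{3}$$
We choose a large integer $L_0$ depending on $\nu$, and then a large integer $L_1$. Put $L:=L_0L_1$, $\rho:=L^{-(\nu+1)}$ and $\lambda:=\rho^T$, where $T$ is a large integer.

*Definition of the colors.* Expand the coordinates of $a$ in base $L$. For $\tau\ge0$, $0\le l<\nu$ and $i\le k_0$, let $w_{\tau,l,i}\in\{0,\dots,L_1-1\}$ be the residue modulo $L_1$ of the digit of $a_i$ with weight $L^{-1-\tau(\nu+1)-l\nu}$. These weights are distinct, and the vectors $w_\tau:=(w_{\tau,l,i})_{l,i}$ vanish for $\tau\ge T$. Define linear maps by
$$A(w)_i:=\sum_{\tau,l}w_{\tau,l,i}\,\rho^\tau L^{-1-l\nu},\qquad A^*(w)_i:=\sum_{\tau,l}w_{\tau,l,i}\,\rho^\tau L^{-1-(\nu-1-l)\nu}$$
for $i\le k_0$, the other coordinates being zero. We also use the bilinear form $[x,y]:=\sum_{l\ge1,\,i}x_{l,i}\,y_{l-1,i}$ and the number $\Theta:=L^{\nu(\nu-1)}$.

For a level $\tau<T$ let $\tilde w_j:=w_{\tau+j}$ and $\bar s:=s-\rho^\tau A^*(\tilde w)$. The *phase* of the flag at level $\tau$ is
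$$\vartheta_\tau:=\Theta\rho^{-2\tau}(b-\bar s\cdot a)-L^{-2}\Big(\tfrac12|\tilde w_0|^2+L^{-1}[\tilde w_0,\tilde w_1]\Big)\pmod 1 .$$
Divide $\mathbb R/\mathbb Z$ into $8L^2$ equal arcs. The color of the flag consists of $a-A(w)$, of $s-A^*(w)$, and of the arcs containing $\vartheta_0,\dots,\vartheta_{T-1}$.

*Number of colors.* The selected digits of $a-A(w)$ are multiples of $L_1$, so this vector takes at most $\lambda^{-k}L_1^{-k_0\nu(T-\nu)}$ values. The vector $s-A^*(w)$ lies in a bounded part of $\lambda L^{-\nu^2}\mathbb Z^k$. Hence there are at most
$$C\big(8L^{2k(\nu+1)+2}L_1^{-k_0\nu}\big)^T$$
colors. By (3), this is at most $\lambda^{-\theta}$ if first $L_1$ and then $T$ is large.

*Proof of (i).* If $w=w'$, then $a=a'$ and $s=s'$. Otherwise let $\tau$ be the first level with $w_\tau\ne w'_\tau$, and put $e:=\tilde w'-\tilde w$. Then
$$a'-a=\rho^\tau A(e),\qquad s'-s=\rho^\tau A^*(e),\qquad\bar s'=\bar s.$$
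The entries of $e$ are smaller than $L/2$ in absolute value, so the leading non-zero digit dominates. As $e_0\ne0$, we get
$$c\rho^\tau\le|a-a'|\le C\rho^\tau,\qquad|s-s'|\le C\rho^\tau.\tag{4}$$
The quantity to be estimated is
$$\Xi:=b'-b-s\cdot(a'-a)=(b'-\bar s\cdot a')-(b-\bar s\cdot a)-\rho^{2\tau}A^*(\tilde w)\cdot A(e).$$
We have
$$\Theta\,A^*(\tilde w)\cdot A(e)=\sum\tilde w_{j,l,i}\,e_{j',l',i}\,L^{-2-E},\qquad E:=(j+j')(\nu+1)+(l'-l)\nu .$$
Terms with $E\le-2$ are integers. Since $E\equiv j+j'\pmod\nu$ and $|l'-l|<\nu$, the value $E=-1$ does not occur. For the same reason, $E=0$ forces $j=j'=0$ and $l'=l$, while $E=1$ forces $j+j'=1$ and $l'=l-1$. Each value $E\ge2$ occurs $O(E)$ times. With $O$-constants depending only on $\nu$, the sum is therefore congruent modulo $1$ to
$$L^{-2}\Big(\tilde w_0\cdot e_0+L^{-1}[\tilde w_1,e_0]+L^{-1}[\tilde w_0,e_1]+O(L_0^{-2})\Big).$$
Now insert
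$$\tilde w_0\cdot e_0=\tfrac12\big(|\tilde w_0'|^2-|\tilde w_0|^2-|e_0|^2\big),\qquad[\tilde w_0,e_1]=[\tilde w_0',\tilde w_1']-[\tilde w_0,\tilde w_1]-[e_0,\tilde w_1'].$$
This gives
$$\Theta\rho^{-2\tau}\Xi\equiv\vartheta'_\tau-\vartheta_\tau+L^{-2}\Big(\tfrac12|e_0|^2+O(|e_0|/L_0)\Big)\pmod1 .$$
Here $1\le|e_0|^2\le4\nu L_1^2$, and the phases differ by at most $L^{-2}/8$. For large $L_0$ the right-hand side thus has a representative in $[L^{-2}/8,\,1/2]$. Hence $|\Xi|\ge\rho^{2\tau}/(8L^2\Theta)$, and (i) follows from (4).

*Proof of (ii).* The points $a$ in question are determined by $w$. By (4), $w$ agrees with $w'$ below the first level $\tau_0$ with $\rho^{\tau_0}\le Ct$. This leaves at most $L^{4\nu(T-\tau_0)}=(\rho^{\tau_0}/\lambda)^h$ choices, where $h:=4\nu/(\nu+1)$. □

### 3.3 Constraints which are active on a hypersurface

**Proposition 1** *Let $P\subset\mathbb R^k$ be a half-open cube and $J$ a compact interval. Consider the functions*
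$$F(p,q)=u(p,q)\,(q-\psi(p))^2$$
*on the closure of $P\times J$, where $u\ge c_0>0$ is of type $0$, and $\psi$ is of type $2$ with values in a fixed compact subset of the interior of $J$. This family is economical on $P\times J$.*

*Proof* Fix $\theta$ with $\max\{k,2k-4\}<\theta<4\beta$, and take $c_1$ and $h$ from Lemma 3. Put $H:=k+4$ and $\Omega:=[0,1)^k\times[-H,H]$.

*Normalization.* Call $F$ *normalized* if it is defined on $\overline\Omega$ and
$$u\ge1,\qquad\psi(0)\in[0,1),\qquad\nabla\psi(0)\in[0,1)^k,\qquad|D^2\psi|\le\kappa:=\frac{c_1}{8(k+1)}.$$
Then $|\psi|\le H-2$ and $\nabla\psi\in(-1,2)^k$.

Cut $P$ into cubes $a+\delta[0,1)^k$ with a small fixed $\delta$. Round $\psi(a)$ down to $b\in\delta\mathbb Z$ and $\nabla\psi(a)$ down to $s\in\mathbb Z^k$. The map
$$(p,q)\mapsto(a+\delta p,\ b+\delta s\cdot p+\delta q)$$
sends $\Omega$ into $P\times J$ and turns $F/(c_0\delta^2)$ into a normalized function. Only finitely many such maps occur. On the two remaining convex parts of the column we have $F\ge4c_0\delta^2$, and Lemma 1 applies. It thus suffices to treat the normalized family on $\Omega$.

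*Rescaling.* We choose a large integer $K$ and afterwards a small $\lambda$ from Lemma 3. Refine the coloring by the residues of $a/\lambda$ modulo $K$ and of $b/\lambda^2$ modulo $K^2$. There are now $\chi\le K^{k+2}\lambda^{-\theta}$ colors. To a flag $\omega$ we assign the transformation
$$T_\omega(p,q):=(a+\lambda p,\ b+\lambda s\cdot p+\lambda^2q)$$
and the *plate* $\Pi_\omega:=T_\omega(\Omega)$. Only the finitely many flags with $\Pi_\omega\subseteq\Omega$ are used.

Let $F$ be normalized. Over each $a$ there is one *active* flag, obtained by rounding $\psi(a)$ and $\nabla\psi(a)$ down to the lattice of flags. For an active flag, $F\circ T_\omega=\lambda^4F_\omega$, where
$$F_\omega:=(u\circ T_\omega)(q-\psi_\omega)^2,\qquad\psi_\omega(p):=\lambda^{-2}\big(\psi(a+\lambda p)-b-\lambda s\cdot p\big).$$
Put $D(z):=\lambda^{-2}|q-\psi(p)|$. We have $D\le2H$ on the active plates, so they lie in $\Omega$ for small $\lambda$. Outside them $D\ge2$.

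The function $F_\omega$ is again normalized. Moreover, $|DT_\omega|\le C_1\lambda$ with $C_1\ge1$ depending only on $k$. Put $\mu:=(C_1\lambda)^4<1$ and let $\varepsilon\le\mu$. Since $r\ge4$, we have $C_1\lambda\Lambda\le(\varepsilon/\mu)^{-1/r}$. Hence $F_\omega$ belongs to the normalized family at level $\varepsilon/\mu$, with unchanged constants.

*Sharing.* Write $\omega'\sim\omega$ for flags of equal color, and consider
$$\Gamma:=\sum_{\omega\text{ active}}\ \sum_{\omega'\sim\omega}\mathbf 1_{\Pi_{\omega'}}\cdot\big(F\circ T_\omega\circ T_{\omega'}^{-1}+\varepsilon\big).$$
Take a dictionary of size $N(\varepsilon/\mu,\sigma/K_0)$ and add the constant $1$. For each of its members $f$ and each color, form $\sum_{\omega'}\mathbf 1_{\Pi_{\omega'}}\,f\circ T_{\omega'}^{-1}$, summed over the flags of that color. Note that
$$F\circ T_\omega+\varepsilon=\lambda^4(F_\omega+\varepsilon/\mu)+(1-C_1^{-4})\varepsilon.$$
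The new functions therefore represent $\Gamma$ within $\sigma/2$ if $K_0$ is twice the number of pairs of flags.

*The cross terms.* The terms of $\Gamma$ with $\omega'=\omega$ add up to $F+\varepsilon$ on the active plates and to zero elsewhere. Consider a term with $\omega'\ne\omega$ and a point $z=(p,q)\in\Pi_{\omega'}$. In this part of the proof, constants do not depend on $K$ or $\lambda$.

If $a'=a$, then $s'=s$ and $|b'-b|\ge K^2\lambda^2$, so $D(z)\ge K^2-2H$. Otherwise $d:=|a-a'|\ge K\lambda$. Taylor's formula at $a$ and Lemma 3(i) then give
$$\big|q-\psi(p)-\big(b'-b-s\cdot(a'-a)\big)\big|\le2\kappa d^2+C\lambda d .$$
For large $K$ this implies $\lambda^2D(z)\ge c_1d^2/2$. In both cases
$$D(z)\ge c_1K^2/2,\qquad|a-a'|\le\lambda\sqrt{2D(z)/c_1}.\tag{5}$$

The point $z$ determines $a'$, and $a$ determines $\omega$. The color of $\omega$ then determines $s'$ by Lemma 3(i), and it determines $b'$ because $K^2>2H$. By (5) and Lemma 3(ii), at most $CD(z)^{h/2}$ cross terms are present at $z$. Each is at most $C\lambda^4$, whereas $F(z)\ge\lambda^4D(z)^2$. Since $h<4$, we can fix $K$ so large that the cross terms vanish on the active plates and add up to at most $F/2$ elsewhere.

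*The recursion.* The remainder $F+\varepsilon-\Gamma$ vanishes on the active plates and is at least $2\lambda^4$ outside them. The half-spaces defining all plates cut $\Omega$ into finitely many convex pieces which do not depend on $F$. On each piece the remainder either vanishes or satisfies the hypotheses of Lemma 1, with constants depending on $\lambda$. This proves (2). As $\theta<4\beta$, we have $\chi\mu^\beta\le1/4$ for small $\lambda$, and Lemma 2 applies. □

### 3.4 Arbitrary active sets

Zeros of higher order may form complicated sets, but near them the function is very small. A simple form of sharing is therefore sufficient.

**Proposition 2** *Let $Q\subset\mathbb R^n$ be bounded and convex, and let $U$ be a neighborhood of $\overline Q$. The family of all non-negative functions of type $r$ on $U$ is economical on $Q$.*

*Proof* We use induction on $n$. The case $n=0$ is trivial, and the same $\beta$ is admissible in smaller dimensions. For $0\le m<r$ we first prove the following statement.

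$(A_m)$ *For all $Q$, $U$ and $c_0>0$, the subfamily with $\max_{j\le m}|D^jF|\ge c_0$ on $Q$ is economical.*

Statement $(A_0)$ is Lemma 1. Let $1\le m<r$ and assume $(A_{m-1})$.

*Localization.* There are $c'>0$ and finitely many unit vectors $e$ such that $|D^mF(z)|\ge c_0$ implies $|\partial_e^mF(z)|\ge2c'$ for one of them. Choose a small $\delta$ and then a much smaller $\tau$, and cut $Q$ into convex pieces of diameter at most $\tau$.

If $\max_{j<m}|D^jF|\ge\tau$ on a piece, then $(A_{m-1})$ applies. Otherwise the piece contains a point $z_0$ with $|D^jF(z_0)|<\tau$ for all $j<m$, and hence $|\partial_e^mF(z_0)|\ge2c'$ for some $e$. Since $m+1\le r$, the derivative $D^{m+1}F$ is bounded independently of $\varepsilon$. Taylor's formula and $F(z_0\pm\delta e)\ge0$ then show that $m$ is even and $\partial_e^mF(z_0)>0$. After one of finitely many rotations, we have
$$\partial_q^mF\ge c'\tag{6}$$
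on a cube of half-side $\delta$ centered at a fixed point of the piece. We take this point as the origin.

*The case $m=2$.* For $|p|_\infty\le4\tau$ we have $|\partial_qF(p,0)|\le C\tau$. By (6), the function $\partial_qF(p,\cdot)$ has a unique zero $\psi(p)\in[-\delta/2,\delta/2]$. Hence
$$F=u\,(q-\psi)^2+F_0(p),$$
where
$$F_0(p):=F(p,\psi(p))\ge0,\qquad u:=\int_0^1(1-t)\,\partial_q^2F\big(p,\psi+t(q-\psi)\big)\,dt\ge c'/2 .$$
The function $\psi$ is of type $r-1$, and $u$ is of type $r-2$. So Proposition 1 applies to the first summand. The gradient $\nabla F_0=(\nabla_pF)(p,\psi(p))$ is of type $r-1$. Thus $F_0$ is of type $r$ in $n-1$ variables, and the induction on $n$ applies to the second summand.

*The case $m\ge4$.* After rescaling, it suffices to treat the family of non-negative functions of type $r$ which satisfy (6) on $U=[-1,2]^n$, with $Q=[0,1)^n$. Cut $Q$ into cubes $Q_i=z_i+\lambda Q$. Call $Q_i$ *singular* for $F$ if it contains a point at which $|D^jF|\le\lambda^m$ for all $j<m$.

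For a singular cube let $F_i(z):=\lambda^{-m}F(z_i+\lambda z)$, $z\in U$. By Taylor's formula, its derivatives of order $j<m$ are bounded by $C(1+B_m)$, where $C$ depends only on $n$ and $m$. We enlarge $B_0,\dots,B_{m-1}$ to at least this value, which does not depend on $\lambda$. The derivatives of order $j\ge m$ gain the factor $\lambda^{j-m}$, and $\lambda\Lambda\le(\varepsilon/\lambda^m)^{-1/r}$. Hence, for $\varepsilon\le\mu:=\lambda^m$, the function $F_i$ belongs to the same family at level $\varepsilon/\mu$. In particular, $F\le B_0\lambda^m$ on singular cubes.

Give two cubes the same color if they differ by a shift in the $q$-direction by a multiple of $K\lambda$. There are at most $\chi=K\lambda^{-k}$ colors. Let $(p,q)$ lie in a singular cube, and let $t\neq0$ be a multiple of $K$ with $(p,q+t\lambda)\in Q$. By (6),
$$\lambda^{-m}F(p,q+t\lambda)\ge\frac{c't^m}{m!}-\sum_{j<m}B_j|t|^j\ge B_0+1,\tag{7}$$
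provided that $K$ is large, independently of $\lambda$. So each color contains at most one singular cube.

If a color contains a singular cube, copy $F+\varepsilon$ from it to all cubes of that color by translation. As in Proposition 1, the resulting function is represented within $\sigma/2$ by $N(\varepsilon/\mu,\sigma/2)$ functions per color. The remainder vanishes on the singular cube. By (7) it is at least $\lambda^m$ on the other cubes of the color, where Lemma 1 applies. On the cubes of all other colors we use $(A_{m-1})$ with $c_0=\lambda^m$.

This proves (2). Since $m\beta\ge4\beta>k$, Lemma 2 applies for small $\lambda$. The proof of $(A_m)$ is complete.

*Zeros of order at least $r$.* To treat the whole family, we reduce to $Q=[0,1)^n$ and $U=[-1,2]^n$ by covering and rescaling. We repeat the last argument with $m=r$, but give each cube its own color. Then (6) and (7) are not needed, and the non-singular cubes are covered by $(A_{r-1})$. We obtain (2) with $\chi=\lambda^{-n}$ and $\mu=\lambda^r$. Since $r\beta>n$, Lemma 2 applies. □

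### 3.5 From dictionaries to schemes

*Proof of the upper bound in Theorem 1* We first remove the boundary. The map $\Phi(z):=(\sin^2(\pi z_i/2))_{i\le n}$ satisfies $\Phi(\mathbb R^n)=\Phi(Z)=Z$. For $G\in\mathcal B^r$, the derivatives of $F:=-G\circ\Phi$ up to order $r$ are uniformly bounded on $\mathbb R^n$.

Suppose $G\le0$. Convolve $F$ at scale $\varepsilon^{1/r}$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,r-1$ vanish, and add $C\varepsilon$. The result $\tilde F$ is non-negative, is of type $r$, and satisfies $|\tilde F-F|\le C\varepsilon$. Put $\sigma:=\varepsilon^{\beta+2}$, and let $0<\eta\le1/(\beta+2)$. By Proposition 2, one dictionary $(f_i)$ of size at most $C\varepsilon^{-\beta}\sigma^{-\eta}$ represents all these functions $\tilde F+\varepsilon$ within $\sigma$ on $Z$.

Fix $j\ge\max\{r,n/\eta\}$ and a cubical grid on $Z$ of width about $c\,\varepsilon^{1/r}\sigma^{1/j}$. Let $V$ be the space of functions which are polynomials of degree less than $j$ on each cell. Every $\tilde F+\varepsilon$ is within $\sigma$ of $V$. The space $W:=V+\operatorname{span}(f_i)$ has dimension $d\le C\varepsilon^{-\beta}\sigma^{-\eta}$. By Auerbach's lemma there are linear functionals $\ell_1,\dots,\ell_d$ on $W$ with
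$$\max_l|\ell_l(w)|\le\|w\|_\infty\le\sum_l|\ell_l(w)|.$$

Place in each cell a scaled copy of a fixed unisolvent set for these polynomials, and let $Z_0$ be the union of the copies. The scheme has the nodes $\Phi(Z_0)$, the auxiliary variables $v$ and $\pi\in V$, and the inequalities
$$v\ge0,\qquad\Big|\ell_l\Big(\pi-\sum v_if_i\Big)\Big|\le2\sigma\quad(l\le d),\qquad|\pi(z)+G(\Phi(z))|\le C_2\varepsilon\quad(z\in Z_0).$$
For large $C_2$, it accepts every $G\in\mathcal B^r$ with $G\le0$.

Conversely, let $G\in\mathcal B^r$ be accepted. Then $\pi\ge-2d\sigma\ge-C\varepsilon$. On each cell, $F$ is within $C\varepsilon$ of a Taylor polynomial of degree $r-1$. This polynomial is within $C\varepsilon$ of $\pi$ on the unisolvent set, and hence on the cell. Thus $G\le C\varepsilon$ on $Z$.

The size and the number of auxiliary variables are $O(\varepsilon^{-\beta-(\beta+2)\eta})$. It remains to take $\varepsilon=\alpha/C$, $\beta$ close to $\gamma$, and $\eta$ small. □

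## 4 Optimality of the rate

Let $k\ge1$ and $\Sigma:=[0,1)^k\times\mathbb R$. For a point $(p,q)\in\Sigma$ and a hyperplane $(s,b)\in\Sigma$ put $\xi:=q-s\cdot p-b$. For non-negative $f,g\in L^2(\Sigma)$ define
$$I_t(f,g):=\frac1{2t}\iint_{|\xi|\le t}f(p,q)\,g(s,b),\qquad Rf(s,b):=\int_{[0,1)^k}f(p,s\cdot p+b)\,dp.$$
Thus $I_t(f,g)$ is the inner product of $g$ with a moving average of $Rf$ in $b$. Writing $\|\cdot\|$ for the $L^2$-norm, we have $\|Rf\|\le\|f\|$ and $I_t(f,g)\le\|f\|\|g\|$.

Let $\Delta_\lambda$ be the difference operator in $b$ with step $\lambda$. Take the Fourier transform in the last variable, with frequency $\zeta$. Plancherel's theorem in $p$ gives
$$\int|\widehat{Rf}(s,\zeta)|^2\,ds\le(2\pi/|\zeta|)^k\int|\hat f(p,\zeta)|^2\,dp .$$
Since $|e^{i\lambda\zeta}-1|^2\le2\lambda|\zeta|$, we obtain the standard smoothing estimate
$$\|\Delta_\lambda^kRf\|^2\le C\lambda^k\|f\|^2.\tag{8}$$

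In the next lemma it is essential that $C_0$ does not depend on $K$.

**Lemma 4** *For every $0\le\vartheta<k/2$ there is a constant $C_0\ge1$ with the following property. For every $K\ge1$ there is a $C_K$ such that, for all $f,g\ge0$ and $0<\delta\le1$,*
$$I_{K\delta}(f,g)\le C_0\,I_\delta(f,g)+C_K\,\delta^\vartheta\|f\|\|g\|.\tag{9}$$

*Proof* The case $\vartheta=0$ is trivial. It suffices to show that the statement for $\vartheta$, with constant $C_0$, implies the statement for $\vartheta/2+k/4$.

*Reduction to sequences.* Choose an integer $1/\lambda$ with $(2k+1)\lambda^2\le\delta\le4(2k+1)\lambda^2$. For $P,S\in\lambda\mathbb Z^k\cap[0,1)^k$ let $[P]:=P+[0,\lambda)^k$, and define $[S]$ likewise. Let $u_i$ be the mean of
$$f\big(p,\ y+s'\cdot(p-P)\big)\quad\text{over }p\in[P],\ s'\in[S],\ y\in\lambda^2[i,i+1),$$
and let $w_j$ be the mean of
$$g\big(s,\ y'-S\cdot P-(s-S)\cdot p'\big)\quad\text{over }s\in[S],\ p'\in[P],\ y'\in\lambda^2[j,j+1).$$
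At these arguments of $f$ and $g$,
$$\xi=y-y'+(s'-s)\cdot(p-P)+(s-S)\cdot(p'-P),$$
so that $|\xi-(i-j)\lambda^2|\le(2k+1)\lambda^2$. After averaging over $s'$ and $p'$, the pair $(i,j)$ carries the mass $\lambda^{2k+4}u_iw_j$.

Let $K':=\lceil5K(2k+1)\rceil$. A *window* is a set of $2K'$ consecutive integers starting at a multiple of $K'$. Every integer lies in two windows. If $|\xi|\le K\delta$, then $i$ and $j$ lie in a common window. If $i=j$, then $|\xi|\le\delta$. Denote means over a window by bars. Summing over all $P$, $S$ and windows, we get
$$I_{K\delta}(f,g)\le CK\lambda^{2k+2}\sum\bar u\,\bar w,\qquad I_\delta(f,g)\ge cK\lambda^{2k+2}\sum\overline{uw},\tag{10}$$
where $c$ and $C$ depend only on $k$.

*Harmless windows.* Call $u$ *flat* on a window if $\min u\ge\bar u/(6C_0)$ there. Call it *smooth* if its $k$-th differences within the window are at most $\kappa\bar u$ in absolute value, where $\kappa=\kappa(K)$ is small.

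A smooth sequence satisfies $u_i\ge c_k\bar u$ on at least three quarters of the window, with $c_k:=(4k(8k)^{k-1})^{-1}$. Indeed, for small $\kappa$ it is within $c_k\bar u$ of a polynomial of degree less than $k$. If the claim failed, there would be $k$ indices with $u_i<c_k\bar u$ and mutual distances at least $2K'/(8k)$. Lagrange interpolation would then give $u<\bar u$ on the whole window, which is impossible.

Consequently $\overline{uw}\ge c\,\bar u\,\bar w$ if one of $u,w$ is flat or both are smooth. Here $c$ depends only on $k$ and $C_0$. By (10), these windows contribute at most $CI_\delta(f,g)$, with $C$ independent of $K$.

*The other windows.* Here neither sequence is flat and at least one is not smooth. We claim that
$$\lambda^{2k+2}\sum_{u\text{ not smooth}}\bar u^2\le C_K\lambda^k\|f\|^2,\qquad\lambda^{2k+2}\sum_{u\text{ not flat}}\bar u^2\le C_K\lambda^{2\vartheta}\|f\|^2,\tag{11}$$
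and that the same holds for $w$ and $g$. By the Cauchy–Schwarz inequality, the remaining windows then contribute at most $C_K\lambda^{k/2+\vartheta}\|f\|\|g\|$, as required.

Fix $P$ and let $f_P(p,q):=f(P+\lambda p,\lambda q)$. Then $u_i$ is the mean of $Rf_P$ over $[S]\times\lambda[i,i+1)$, and $\lambda^{k+1}\sum_P\|f_P\|^2=\|f\|^2$. By (8),
$$\lambda^{k+1}\sum_{S,i}|\Delta^ku_i|^2\le C\lambda^k\|f_P\|^2,$$
which gives the first inequality in (11).

For the second, choose in each non-flat window an index $i$ with $u_i<\bar u/(6C_0)$. Summing over $S$ and these windows, put
$$g_0:=\sum\bar u\,\mathbf 1_{[S]\times\lambda[i+1/3,\,i+2/3]},\qquad\mathcal A:=\lambda^{k+1}\sum\bar u^2<\infty .$$
The definitions give
$$I_{\lambda/3}(f_P,g_0)\le\frac{\mathcal A}{12C_0},\qquad I_{2K'\lambda}(f_P,g_0)\ge\frac{\mathcal A}6,\qquad\|g_0\|^2\le\mathcal A.$$
The induction hypothesis, with ratio $6K'$, yields $\mathcal A/12\le C_K\lambda^\vartheta\|f_P\|\sqrt{\mathcal A}$. Summation over $P$ proves the second inequality.

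Finally, fix $S$ and let $g_S(p,q):=g(S+\lambda p,-\lambda q)$. Then $w_j$ is the mean of $Rg_S$ over $[P]\times\big(S\cdot P/\lambda-\lambda[j,j+1)\big)$. The two arguments above are unaffected by this shift and reflection of the intervals. □

The next result shows that the exponent $\gamma_\infty$ is already forced by a single linear semi-infinite problem, whose decision variables are the coefficients of a quadratic polynomial.

**Proposition 3** *Let $n\ge2$ and let $Z'\subset\mathbb R^n$ be a cube. Let $\mathcal Q$ be a polytope of polynomials of degree at most two with $0$ in its interior. Let $\mathcal P\subseteq\mathcal Q$ be the projection of a polyhedron described by $N$ inequalities and any number of equations. Suppose that $\mathcal P$ contains all members of $\mathcal Q$ which are non-positive on $\mathbb R^n$, and that all members of $\mathcal P$ are at most $\alpha$ on $Z'$. Then $N\ge c_\eta\alpha^{-\gamma_\infty+\eta}$ for every $\eta>0$ and all sufficiently small $\alpha$.*

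*Proof* After an affine change of coordinates, $Z'$ contains $B:=[0,1)^k\times[-k-2,k+2]$. For a small constant $c_2$, the polynomials $-c_2\xi^2$ with $(s,b)\in B$ lie in $\mathcal P$.

We use the factorization argument of Yannakakis (1991). By the Farkas lemma, for each $z\in B$ the function $G\mapsto\alpha-G(z)$ is, on the polyhedron, a non-negative combination of $1$ and the $N$ slacks. Evaluating at preimages of $-c_2\xi^2$ gives, with $\varepsilon:=\alpha/c_2$,
$$\xi^2+\varepsilon=\sum_{i=0}^Nf_i(p,q)\,g_i(s,b)\quad\text{on }B\times B,\qquad f_i,g_i\ge0.\tag{12}$$
Multipliers and preimages can be chosen semialgebraically, so these functions are measurable. We discard zero terms, scale so that $\sup f_i=\sup g_i\le C$, and extend by zero.

Let $\delta:=\sqrt\varepsilon$ and $\vartheta<k/2$. The image of Lebesgue measure on $B\times B$ under $\xi$ has a density between $1$ and $2k+4$ on $[-1,1]$. For $K\delta\le1$, it follows from (12) that
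$$\sum_iI_{K\delta}(f_i,g_i)\ge K^2\varepsilon/3,\qquad\sum_iI_\delta(f_i,g_i)\le(4k+8)\varepsilon .$$
Fix $K$ with $K^2/3\ge(4k+8)C_0+1$.

Let $f_{i,l}:=f_i\,\mathbf 1_{\{2^l\le f_i<2^{l+1}\}}$, and define $g_{i,l'}$ likewise. By (12), $I_{K\delta}(f_{i,l},g_{i,l'})=0$ unless $2^{l+l'}\le(K^2+1)\varepsilon$. Let $\sum'$ run over the triples $(i,l,l')$ with non-zero functions which satisfy this inequality. Applying (9) to them gives
$$\varepsilon\le C\delta^\vartheta\,{\sum}'\,\|f_{i,l}\|\,\|g_{i,l'}\|.\tag{13}$$
Since $l,l'\le C$, we have
$$\mathcal S:={\sum}'\,2^{l+l'}\le C(N+1)\,\varepsilon\log(1/\varepsilon).$$

The sum in (13) is at most $C\mathcal S$. It is also at most $C\sqrt{\mathcal S}$ by the Cauchy–Schwarz inequality, because $\|f_{i,l}\|^2\le2^{l+1}\|f_{i,l}\|_1$, likewise for $g$, and
$$\sum\|f_{i,l}\|_1\|g_{i,l'}\|_1=\iint_{B\times B}(\xi^2+\varepsilon)\le C .$$
The two estimates yield
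$$(N+1)\log(1/\varepsilon)\ge c\max\{\varepsilon^{-\vartheta/2},\ \varepsilon^{1-\vartheta}\}.$$
Taking $\vartheta$ close to $(n-1)/2$ proves the claim. □

*Proof of the lower bound in Theorem 1* If a scheme has fewer than $c\,\alpha^{-n/r}$ nodes, then some cube of side $C\alpha^{1/r}$ has no node in its interior. This cube supports a function in $\mathcal B^r$ with maximum $2\alpha$ which vanishes at all nodes. That function is accepted along with the zero function, a contradiction.

For $n\ge2$, restrict the scheme to a small polytope $\mathcal Q\subset\mathcal B^r$ of quadratic polynomials. This adds a constant number of inequalities, and Proposition 3 gives the exponent $\gamma_\infty$. □

## 5 Examples

### 5.1 Polynomial constraints

**Corollary 2** *Let $Y\subset\mathbb R^n$ be compact and semialgebraic with non-empty interior, and let $d\ge2$. Let $\mathcal G$ consist of the polynomials of degree at most $d$ with coefficients in $[-1,1]$. The least size of a scheme on $Y$ with accuracy $\alpha$ on $\mathcal G$ is $\alpha^{-\gamma_\infty+o(1)}$.*

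*Proof* By the uniformization theorem (Bierstone and Milman 1988, Theorem 0.1), a closed subanalytic set is the image of an analytic manifold of the same dimension under a proper analytic map. Hence $Y$ is a finite union of analytic images of $Z$. Apply Theorem 1 with arbitrarily large $r$ to each of them, after scaling. For $n\ge2$ the lower bound is Proposition 3 with a cube $Z'\subseteq Y$. For $n=1$ it is trivial. □

The exponent thus depends neither on the degree nor on the singularities of $Y$. This holds although cones of non-negative polynomials need not have any exact semidefinite description (Scheiderer 2018). For a simplex $Y$ and $d=2$, the corollary gives the exponent for the copositive matrices of order $n+1$.

### 5.2 Design centering

Consider an ellipse $Y(\mathbf x)$ to be inscribed into a container $\{\mathbf y\mid g_i(\mathbf y)\le0,\ i\in I\}$. As in Schwientek et al. (2021), use the transformation
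$$\mathbf t(\mathbf x,z)=\mathbf c(\mathbf x)+z_1\mathbf A(\mathbf x)\begin{pmatrix}\cos2\pi z_2\\ \sin2\pi z_2\end{pmatrix}.$$
Let $\mathbf A$ and $\mathbf c$ be bounded on $X$, and let the $g_i$ be $C^8$ on $\mathbb R^2$. The container may be non-convex and may have holes. Corollary 1 gives a relaxation with violation $\alpha$ and $O(\alpha^{-1/4-\eta})$ constraints, whereas a uniform grid with the same guarantee uses of the order of $\alpha^{-1}$ points. For ellipsoids in $\mathbb R^3$, spherical coordinates and $C^6$ container functions give $O(\alpha^{-1/2-\eta})$ in place of $\alpha^{-3/2}$.

## 6 Conclusions and future research

We have determined the optimal exponent of non-adaptive linear schemes for $C^r$ semi-infinite constraints on a box, for all dimensions and all integers $r\ge4$. It is always smaller than the exponent $n/2$ of ordinary discretization, and reaching it requires no assumption on the set of active indices.

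Three questions remain open.

(1) What is the exponent for $r=3$? The rescaling in Proposition 1 uses $r\ge4$. We also do not know whether the factors $\alpha^{\pm\eta}$ can be replaced by logarithms.

(2) The constants in Lemma 3 are very large, and we make no claim of a practical advantage at usual tolerances. Can the sharing of variables be made effective inside an adaptive method?

(3) Which exponent is optimal if the scheme may contain linear matrix inequalities?
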